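# The Price of Re-locking in Gaussian Sensing of a Phase Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotler, Danielson and Kannan proposed monitoring an interferometer's quadrature rotation with an entangled probe and a fixed Bell measurement, so that no squeezing axis has to be re-locked. We determine how far Gaussian optics can take this idea when all probed modes rotate in the same sense. For a single pass of $N$ photons with arbitrary idlers and fixed readout, the Fisher information averaged over a Lorentzian spread of phases of half-width $w$ is at most $4N\coth w$, and the constant is sharp. With $m$ rounds of measurement, $\ell\le E$ sequential passes per round, and a mean dose of at most $E$ photons for every phase and measurement record, the optimal error is $\Theta\big(E^{-1}(E/\ell)^{2^{-m}}\big)$. The lower bound allows arbitrary entanglement and quantum memory between rounds, provided stored light is not re-injected. We also find, up to constants, the optimal single-pass error for tracking a diffusing phase as a function of the re-locking period, from the shot-noise limit down to the stochastic Heisenberg scaling. With lossless optics, unentangled probes match all three bounds.

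## I. Introduction

Squeezed light improves an interferometer only while it stays aligned with the readout. Restoring that alignment, or *re-locking*, is slow. Cotler, Danielson and Kannan [1] take this cost as the starting point of their theory of practical quantum advantage. One of their applications is feedback control of a cavity (Sec. III B of [1]). They displace one arm of a two-mode squeezed vacuum by $\beta$, pass it through the unknown rotation $\theta$, and make a static Bell measurement. The outcome has mean $e^{i\theta}\beta$ and variance

$$v(\theta)=\tfrac12(\cosh 2r-\sinh 2r\cos\theta) \tag{1}$$

in each quadrature. This improves on heterodyne detection by a factor of order $e^{2r}$, but only for $|\theta|\lesssim e^{-2r}$.

Could a better design keep the gain over a wider range? One might add idlers, entangle many pulses, recirculate the light through squeezers, or store it until the detector has been re-locked. We bound what these options can achieve and give matching protocols. Entanglement and memory improve the error by at most a constant factor. Recirculation helps, and we find its exchange rate against re-locking.

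The reason is analytic. An overlap of Gaussian states never vanishes, so the log-likelihood of a Gaussian experiment extends to a harmonic function of $e^{i\theta}$ in the unit disc. At the centre of the disc the experiment becomes heterodyne detection. High sensitivity at some angles must therefore be paid for at others.

The closest earlier result is due to Chen, Gong, Ye and Zhang [2]. They bounded an angle-averaged Fisher information and derived a log-log adaptivity barrier in Gaussian *state tomography*. A sensor also chooses its probes and can query the rotation sequentially, and our bounds cover those choices. Appendix A gives a fuller comparison. The displacement-channel separations of [1] are unaffected by our results.

## II. Gaussian Phase Sensing

The signal applies $e^{i\theta\hat n}$ to each mode sent through it. We measure error by $d(\hat\theta,\theta)=|e^{i\hat\theta}-e^{i\theta}|$. Protocols use finitely many modes, with no bound on their number or on the energy of modes that avoid the rotation.

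**Definition 1 (Static sensor).** A static sensor prepares any Gaussian state of signal and auxiliary modes and sends the signal modes once through the rotation. It then applies a fixed Gaussian unitary and homodynes some of the modes. We write $N$ for the total mean photon number of the signal modes and $F(\theta)$ for the Fisher information of the outcome.

This includes any number of Bell shots, any preprogrammed scan of homodyne angles, and any Gaussian loss or noise.

**Definition 2 ($(E,\ell,m)$-protocol).** The protocol has $m$ rounds. The settings of each round are arbitrary measurable functions of the earlier outcomes. Round $i$ has two steps.

1. Run a circuit on fresh vacuum modes. It alternates arbitrary Gaussian unitaries with at most $\ell$ *layers*, each of which applies the rotation to any subset of the modes.
2. Apply a Gaussian unitary jointly to these modes and all stored modes. Homodyne some of them and store the rest.

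The *dose* $E_i$ is the mean photon number entering the rotation, summed over the layers of the round and maximized over $\theta$. We require $\sum_iE_i\le E$ for every measurement record.

Such a protocol re-locks $m-1$ times. Our upper bounds use the following primitive, which needs only the two homodyne angles $\{0,\pi/2\}$ that serve as the baseline in [1].

**Algorithm 1 (Locked homodyne pulse).** The inputs are a reference angle $\theta_0$, a squeezing factor $s=e^{-2r}\le1$ and a photon budget $N\ge1/s$.

1. Prepare two modes with real amplitude $\beta=\sqrt{N/3}$. Squeeze the first to $\mathrm{Var}(\hat p)=s/2$ and leave the second coherent.
2. Send both through the rotation. In the frame rotated by $\theta_0$, measure $\hat p_1$ and $\hat x_2$.
3. Return $\hat\theta=\theta_0+\arg(x_2+ip_1)$.

## III. Limits of Static Sensing

**Theorem 1 (Gain–range law).** Every static sensor satisfies, for every $w>0$,

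$$\int_{\mathbb R}F(\theta)\,\frac{w\,d\theta}{\pi(w^2+\theta^2)}\le4N\coth w,\qquad\text{and}\qquad\int_0^{2\pi}F(\theta)\,\frac{d\theta}{2\pi}\le4N. \tag{2}$$

For each $w$, one displaced squeezed mode with one fixed homodyne detector attains the first bound up to a factor $1-o(1)$ as $N\to\infty$. The Bell sensor (1) has uniform average exactly $2N$, for all $r$ and $\beta$.

The value $4N$ is the shot-noise limit. A static sensor can therefore exceed that limit by a factor $G$ on at most a fraction $1/G$ of the circle. For example, a 10 dB gain can cover at most $36^\circ$. Averaged over the circle, the Bell sensor performs exactly like coherent light with heterodyne detection. The proof is in Appendix C.

## IV. Re-locking and Feedback Control

### A. Photons, passes and rounds

**Theorem 2 (Optimal tradeoff).** For integers $m,\ell\ge1$ and real $E\ge\ell$,

$$\inf_{(E,\ell,m)\text{-protocols}}\ \sup_\theta\ \big(\mathbb E\,d(\hat\theta,\theta)^2\big)^{1/2}=\Theta\!\left(\frac1E\Big(\frac E\ell\Big)^{2^{-m}}\right), \tag{3}$$

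with absolute constants. The upper bound uses neither entanglement nor memory between rounds, and uses multiple passes only in the first round.

With a single pass, successive rounds give errors of order $E^{-1/2},E^{-3/4},E^{-7/8},\dots$. For $E\ge2\ell$, the Heisenberg scaling $O(1/E)$ is reached exactly when

$$m\ge\log_2\log(E/\ell)-O(1).$$

In particular, reaching it without re-locking takes $\Omega(E)$ sequential passes, even with squeezers between them.

Stored or recirculated light need not be a fixed state rotated by $\theta$, so Theorem 1 does not apply to it. In Appendix D we instead prove a sum rule for displacements inserted at all passes at once, with a constant independent of circuit depth. We then control how fast the displacement caused by a small phase change can itself vary with $\theta$.

### B. Real-time tracking

Now let $\theta(t)$ be a Brownian motion with variance $\kappa$ per unit time, and allow one re-lock per period $\tau$. At the start of each period the protocol uses its record to choose a static sensor. Its fresh signal modes cross the interferometer at chosen instants of that period and carry at most $\mathcal N\tau$ photons on average. The measurement may also involve stored light.

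The estimate of $\theta(t)$ is due by the end of the period containing $t$. Let $\mathcal D$ be the long-time average (limit superior) of $\mathbb E\,d(\hat\theta(t),\theta(t))^2$.

**Theorem 3 (Tracking with a finite re-locking rate).** If $\mathcal N\ge\kappa$ and $\kappa\tau\ge(\kappa/\mathcal N)^{2/3}$, then

$$\inf\mathcal D=\Theta\Big((\kappa/\mathcal N)^{1/2}\min\{1,\kappa\tau\}^{1/4}\Big), \tag{4}$$

with absolute constants. Repeating Algorithm 1 attains this with a causal estimator.

The shot-noise scaling is $(\kappa/\mathcal N)^{1/2}$. At the smallest $\tau$ covered, (4) becomes the stochastic Heisenberg scaling $(\kappa/\mathcal N)^{2/3}$ [3]. In between, beating shot noise by a large factor $G$ requires re-locking at a rate of order $G^4\kappa$, whatever entanglement is available. The proof is in Appendix E.

## V. Discussion

For this task, the speedup of a static Gaussian sensor is set by how well the phase is already known. An idler does not change that relation.

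The assumption of a common sense of rotation is necessary, and it shows how the proposal of [1] could be improved. The Bell outcome measures $\hat a_S-\hat a_I^\dagger$. If the apparatus rotates the idler by $-\theta$, this operator is simply multiplied by $e^{i\theta}$. One static shot then has error $O(e^{-r}/|\beta|)$ on the whole circle, which is $O(1/E)$ when $|\beta|^2$ and $e^{2r}$ are of order $E$. This is the negative-mass mechanism of Tsang and Caves [4]. By Theorem 2, same-sense passes reproduce this precision in one round only at depth $\Omega(E)$.

We have not optimized the constants in Theorems 2 and 3. We leave open protocols that re-inject light stored from an earlier round, and multipass protocols whose dose is bounded only for likely values of $\theta$.

## References

[1] J. Cotler, D. L. Danielson and I. Kannan, *Quantum advantage for sensing properties of classical fields*, arXiv:2602.17591.

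[2] S. Chen, W. Gong, Q. Ye and Z. Zhang, *The log log jam in Gaussian state tomography*, arXiv:2607.12983.

[3] D. W. Berry, M. J. W. Hall and H. M. Wiseman, *Stochastic Heisenberg limit*, arXiv:1306.1279.

[4] M. Tsang and C. M. Caves, Phys. Rev. X **2**, 031016 (2012).

[5] A. Monras, arXiv:quant-ph/0509018.

[6] Z. Gong and S. Guha, arXiv:2606.00256.

[7] Z. Huang, C. Macchiavello, L. Maccone and P. Kok, arXiv:1811.10554.

[8] M. A. Rodríguez-García, L. Medina-Dozal and F. E. Becerra, arXiv:2607.02960.

[9] L. Pezzè and A. Smerzi, arXiv:2010.04001.

[10] B. L. Higgins et al., New J. Phys. **11**, 073023 (2009); S. Kimmel, G. H. Low and T. J. Yoder, Phys. Rev. A **92**, 062315 (2015).

[11] D. W. Berry and H. M. Wiseman, Phys. Rev. A **65**, 043803 (2002); H. Yonezawa et al., Science **337**, 1514 (2012).

[12] D. W. Berry and H. M. Wiseman, arXiv:quant-ph/0010059.

[13] A. Serafini, *Quantum Continuous Variables* (CRC Press, 2017); G. B. Folland, *Harmonic Analysis in Phase Space* (Princeton, 1989).

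---

# Supplementary Information

## Appendix A: Related Work

**Gaussian tomography.** Chen, Gong, Ye and Zhang [2] consider $k$ copies of a state of energy $\mathsf E$ labelled by a uniformly random angle. They show that the largest average Fisher information of a Gaussian measurement is $k(4\mathsf E-2)$. With $\mathsf E=\bar n+\frac12$, this is the constant in the second bound of (2). They obtain their log-log barrier from a recursion for the Fisher information of the posterior, and the outer induction in Appendix D.2 has the same form.

The additions here are the sharp law at every width for arbitrary probes and idlers, the depth-independent sum rule, the tight tradeoff with sequential passes and quantum memory, and the tracking law.

**Gaussian phase estimation.** Monras [5] found the locally optimal single-mode strategy. Gong and Guha [6] showed that ancillas do not increase the best quantum Fisher information of Gaussian probes for passive unitaries. That quantity assumes a measurement tuned to the true phase. Ref. [7] examines the width of the sensitivity peak for particular ancilla-assisted schemes, and Ref. [8] gives a Gaussian strategy for the full period.

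Our upper bound combines two existing ideas: cascades of increasingly squeezed states [9] and nonadaptive multipass estimation [10]. The cascade in [9] counts particles, so it lies outside Definition 2.

**Phase tracking.** The balance between squeezed noise and leaking antisqueezed noise is familiar from adaptive tracking [3, 11]. Ref. [12] studies feedback delay in dyne measurements of a constant phase. Theorem 3 gives a lower bound over all single-pass Gaussian probes and readouts at a given re-locking period.

## Appendix B: Preliminaries

### B.1 Gaussian states and measurements

We use the following standard facts [13]. The vacuum covariance is $\frac12$ and $\Omega$ is the symplectic form. Every covariance matrix satisfies

$$V^{-1}\preceq4\,\Omega V\Omega^T,\quad\text{with equality for pure Gaussian states.} \tag{B1}$$

The centred pure Gaussian states are $|U\rangle\propto\exp(\frac12\sum U_{jk}\hat a_j^\dagger\hat a_k^\dagger)|0\rangle$, where $U$ lies in the Siegel disc $\{U=U^T,\ \|U\|<1\}$. In the coordinates $(\alpha,\bar\alpha)$, the covariance $\Gamma$ of $|U\rangle$ obeys

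$$(\Gamma+\tfrac12)^{-1}=\begin{pmatrix}1&-U\\-\bar U&1\end{pmatrix}. \tag{B2}$$

Symplectic unitaries act on $U$ by holomorphic fractional linear maps of the disc.

General-dyne measurement with seed $|U\rangle$ has a normal outcome with mean $\mu$ and covariance $V+\Gamma$. Its Fisher information is

$$\dot\mu^TM\dot\mu+\tfrac12\operatorname{tr}(M\dot VM\dot V),\qquad M=(V+\Gamma)^{-1}. \tag{B3}$$

**Reduction.** Purifying the probe and homodyning the unmeasured modes can only increase Fisher information. Homodyne detection of all modes is a limit of general-dyne measurements with pure seeds, and (B3) converges in that limit. By Fatou's lemma, it suffices to prove upper bounds on averaged Fisher information for pure probes and seeds with $\|U\|<1$.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms.

### B.2 A van Trees inequality

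**Lemma 1.** Let $\theta$ be uniform on the circle or Gaussian on the line. Let $p(\theta,y)$ be its joint density with the data, smooth in $\theta$, and put $J=\mathbb E(\partial_\theta\log p)^2$. Every estimator has $D:=\mathbb E\,d(\hat\theta,\theta)^2\ge1/(1+J)$.

*Proof.* Integration by parts gives

$$1-D/2=\mathbb E\cos(\theta-\hat\theta)=-\mathbb E[\sin(\theta-\hat\theta)\,\partial_\theta\log p].$$

Since $\sin^2(\theta-\hat\theta)\le d(\hat\theta,\theta)^2$, Cauchy–Schwarz yields $1-D\le(1-D/2)^2\le JD$. ∎

## Appendix C: The Gain–Range Law

For tracking we need each mode to have its own angle. Let mode $j$ have mean photon number $N_j$ and be rotated by $\theta_j$. Write $F_g(\boldsymbol\theta)$ for the Fisher information along the real direction $g$.

Fix a pure Gaussian probe $|\psi\rangle$. Let $\mathcal F_g(U)$ be the Fisher information at $t=0$ of $e^{it\sum g_j\hat n_j}|\psi\rangle$, measured with seed $|U\rangle$. Moving the fixed rotation onto the measurement gives

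$$F_g(\boldsymbol\theta)=\mathcal F_g(ZUZ),\qquad Z=\operatorname{diag}(e^{-i\theta_j}). \tag{C1}$$

### C.1 Harmonicity

**Lemma 2.** $\mathcal F_g$ is the real part of a bounded holomorphic function on the Siegel disc.

*Proof.* Apply a Gaussian unitary taking $|\psi\rangle$ to the vacuum. The seed becomes $|W\rangle$, with $W$ holomorphic in $U$. In the coordinates $(\alpha,\bar\alpha)$,

$$M=\begin{pmatrix}1&-W\\-\bar W&1\end{pmatrix},\qquad\dot\mu=\begin{pmatrix}b\\\bar b\end{pmatrix},\qquad\dot V=\begin{pmatrix}0&C\\\bar C&0\end{pmatrix}.$$

Here $b$ and $C$ do not depend on $U$. The diagonal blocks of $\dot V$ vanish because $\langle\hat a_j^\dagger\hat a_k\rangle$ has zero first derivative at the vacuum. Then (B3) reads

$$\mathcal F_g=2|b|^2+\operatorname{tr}C\bar C+\operatorname{Re}\big[\operatorname{tr}(W\bar CW\bar C)-2\bar b^TW\bar b\big].\qquad∎$$

### C.2 The value inside the disc

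**Lemma 3.** Let $Z=\operatorname{diag}(z_j)$, with $|z_j|\le1$ for all $j$ and $|z_j|\le e^{-w}$ on $S=\operatorname{supp}g$. Put $\lambda=\coth w$. Then

$$\mathcal F_g(ZUZ)\le4\lambda\sum_jg_j^2N_j.$$

*Proof.* Let $\Gamma$ be the covariance of $|ZUZ\rangle$, and let $P$ project onto the quadratures of $S$. We use that, for $A\succ0$, the conditions $A^{-1}\succeq cP$ and $PAP\preceq P/c$ are equivalent.

By (B2) and $\|U\|<1$, we have $(\Gamma+\frac12)^{-1}\succeq(1-e^{-2w})P$. Hence $P\Gamma P\preceq\lambda P/2$. By (B1), $P\Gamma^{-1}P\preceq2\lambda P$, and so $\Gamma\succeq P/(2\lambda)$.

Adding independent noise cannot increase Fisher information. We may therefore replace $V+\Gamma$ in (B3) by $\Sigma=V+P/(2\lambda)$.

Regard $g$ as a diagonal matrix with entry $g_j$ on both quadratures of mode $j$. The rotation has generator $X=g\Omega^T$. The mean term of (B3) is at most

$$2\lambda|X\mu|^2=4\lambda\sum_jg_j^2|\langle\hat a_j\rangle|^2. \tag{C2}$$

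Since $\dot V=X\Sigma+\Sigma X^T$, the covariance term is $\operatorname{tr}(\Sigma^{-1}X\Sigma X^T)-\operatorname{tr}g^2$. Let $V_S$ be the $S$ block of $V$, and put $Y=2\Omega V_S\Omega^T$. Purity gives $(V^{-1})_S=2Y$, so by the Schur complement formula $(\Sigma^{-1})_S=2\lambda Y(\lambda+Y)^{-1}$. The covariance term is therefore

$$\operatorname{tr}\Big[\frac Y{\lambda+Y}\,g\,(\lambda Y+1)\,g\Big]-\operatorname{tr}g^2 .$$

For increasing functions $f_1,f_2$, we have $\operatorname{tr}[f_1(Y)gf_2(Y)g]\le\operatorname{tr}[g^2f_1(Y)f_2(Y)]$. Indeed, in an eigenbasis of $Y$ the difference is

$$\tfrac12\sum_{p,q}|g_{pq}|^2\big(f_1(y_p)-f_1(y_q)\big)\big(f_2(y_p)-f_2(y_q)\big)\ge0.$$

So the covariance term is at most

$$\operatorname{tr}\Big[g^2\frac{\lambda(Y^2-1)}{\lambda+Y}\Big]=\lambda\operatorname{tr}[g^2(Y-1)]-\lambda(\lambda-1)\operatorname{tr}[g^2k(Y)],\qquad k(x)=\frac{x-1}{\lambda+x}. \tag{C3}$$

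The function $k$ is operator monotone, $g$ commutes with $\Omega$, and (B1) applied to $V_S$ gives $\Omega^TY\Omega\succeq Y^{-1}$. Thus $\operatorname{tr}[g^2k(Y)]\ge\operatorname{tr}[g^2k(Y^{-1})]$. Moreover,

$$k(x)+k(1/x)=\frac{(\lambda-1)(x-1)^2}{(\lambda+x)(\lambda x+1)}\ge0.$$

Together these give $\operatorname{tr}[g^2k(Y)]\ge0$. Finally, $\operatorname{tr}[g^2(Y-1)]=4\sum g_j^2(N_j-|\langle\hat a_j\rangle|^2)$. Adding (C2) and (C3) proves the lemma. ∎

**Proposition 1.** Let $h_j\ge0$ for all $j$, with $h_j\ge1$ on $\operatorname{supp}g$. For every static sensor and every $\boldsymbol\theta$,

$$\int_{\mathbb R}F_g(\boldsymbol\theta+\varphi h)\,\frac{w\,d\varphi}{\pi(w^2+\varphi^2)}\le4\coth w\sum_jg_j^2N_j .$$

*Proof.* Apply the reduction of Appendix B.1, and set $z_j=e^{-i(\theta_j+\varphi h_j)}$ in (C1). By Lemma 2, $\mathcal F_g(ZUZ)$ is bounded and harmonic for $\operatorname{Im}\varphi<0$, and continuous up to the real axis. By Poisson's formula, the integral equals its value at $\varphi=-iw$. Lemma 3 bounds that value. ∎

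### C.3 Proof of Theorem 1

Take $g=h$ to be the indicator of the signal modes. This gives the first bound in (2), and letting $w\to\infty$ gives the second.

For sharpness, use one mode with real amplitude $\beta$ and $\mathrm{Var}(\hat p)=s/2$, and measure $\hat p$. The mean alone contributes

$$\frac{4\beta^2s}{s^2+\tan^2\theta}=\operatorname{Re}\frac{4\beta^2}{s-i\tan\theta}.$$

The last fraction is bounded and holomorphic in the upper half-plane, so the Lorentzian average is $4\beta^2/(s+\tanh w)$. Choosing $s=N^{-1/2}$ allows $\beta^2\ge N-\sqrt N/4$, which proves sharpness.

For the Bell sensor, $F=|\beta|^2/v+(v'/v)^2$. With $t=\tanh r$, equation (1) becomes $v=|1-te^{i\theta}|^2/(2-2t^2)$. Thus $1/v$ is twice a Poisson kernel and has mean $2$. Also $v'/v=2\sum_{k\ge1}t^k\sin k\theta$ has mean square $2\sinh^2r$. The average of $F$ is $2(|\beta|^2+\sinh^2r)=2N$. ∎

## Appendix D: The Optimal Tradeoff

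### D.1 A sum rule at every depth

A *slot* is one mode entering the rotation in one layer.

**Lemma 4.** Fix a Gaussian circuit on vacuum inputs, with any number of layers, followed by homodyne detection. Insert a displacement just before each slot, and collect the quadrature shifts in a real vector $u$. The Fisher matrix $M(\theta)$ for $u$ satisfies

$$\int_0^{2\pi}M(\theta)\,\frac{d\theta}{2\pi}\preceq2 .$$

*Proof.* By the reduction, assume a general-dyne measurement of all modes with seed $|U\rangle$. Let $\hat G_k$ be the Gaussian unitaries, and let $\hat N_k$ count the photons in the slots of layer $k$. Define

$$f(z,u)=\langle U|\hat G_K\,z^{\hat N_K}\hat D(u_K)\,\hat G_{K-1}\cdots z^{\hat N_1}\hat D(u_1)\,\hat G_0|0\rangle .$$

This is holomorphic for $|z|<1$ and continuous for $|z|\le1$. It has no zeros in the closed disc, because $z^{\hat N_k}$ maps a Gaussian vector to a nonzero Gaussian vector, and two Gaussian vectors are never orthogonal. Hence

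$$h(z)=2\log|f(z,0)|^2-\log|f(z,u)|^2-\log|f(z,-u)|^2$$

is harmonic in the disc and continuous up to its boundary.

On the circle, $|f|^2$ is proportional to the density of the outcome $0$. The outcome is Gaussian and $u$ shifts only its mean, so $h(e^{i\theta})=u^TM(\theta)u$.

At $z=0$, each slot is projected onto the vacuum. Equivalently, it is swapped with a new vacuum mode, and the removed mode is projected onto the vacuum at the end. Thus $f(0,u)=\langle0|\hat D(u)|\chi\rangle$ for a Gaussian vector $\chi$ of the removed modes, independent of $u$. Its squared modulus is proportional to a Husimi function, so

$$h(0)=u^T(V_\chi+\tfrac12)^{-1}u\le2|u|^2.$$

The mean value property completes the proof. ∎

Let $Q(\theta)\succeq0$ be periodic and continuously differentiable. Then $Q(\theta)\preceq\frac1{2\pi}\int Q+\int|Q'|$ for all $\theta$, where $|Q'|$ is the matrix absolute value. Lemma 4 therefore gives

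$$\int_0^{2\pi}\operatorname{tr}(QM)\,d\theta\le2\int_0^{2\pi}\operatorname{tr}Q\,d\theta+4\pi\int_0^{2\pi}\|Q'\|_1\,d\theta. \tag{D1}$$

### D.2 The lower bound

Let $\theta$ be uniform. The record $y_{<j}$ of the first $j-1$ rounds fixes the settings of rounds $1,\dots,j$. With these settings frozen, those rounds form one circuit of the kind in Lemma 4. Primes denote $\theta$-derivatives at a fixed record. Vectors and matrices from earlier rounds are padded with zeros.

**Step 1: phase-space description.** Gaussian unitaries and homodyne detection act classically on Wigner functions. We may therefore take the vacuum inputs to be $\eta/\sqrt2$, with $\eta$ standard normal.

Just before layer $k$ of a round, the modes of that round are at $c_k+S_k\eta/\sqrt2$, where $S_k$ is symplectic. Let $P_k$ select the slot coordinates of that layer. Let $X$ be the generator of the rotation, which is orthogonal and antisymmetric. Stack over all layers of rounds $1,\dots,j$:

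$$a=(XP_kc_k)_k,\qquad L=\big(XP_k(S_k-S_k^{-T})/\sqrt2\big)_k,\qquad B^T=\big(\sqrt2P_kS_k^{-T}\big)_k .$$

Each round starts from fresh modes, so $L$ and $B$ are block diagonal across rounds.

A displacement $u$ at the slots changes the outputs as $\eta\mapsto\eta+Bu$ does. Increasing $\theta$ by $d\theta$ acts as the displacement

$$u=(a+L\eta+\tfrac12XB^T\eta)\,d\theta. \tag{D2}$$

The last term only rotates $\eta$. Separating it makes the following bounds independent of the number of modes.

Put $V_k=S_kS_k^T/2$. Then $\frac12(S_k-S_k^{-T})(S_k-S_k^{-T})^T=V_k-1+V_k^{-1}/4$. By (B1), its trace over the slots is four times the photon number in their fluctuations. Also, $|P_kc_k|^2$ is twice the photon number in their mean. So the blocks of round $i$ obey, for every $\theta$,

$$|a_i|^2+\|L_i\|_2^2\le4E_i. \tag{D3}$$

If layer $k$ carries $N_k$ photons, every unit quadrature of its slots has variance at most $2N_k+1$. Using (B1) again,

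$$\|B_i\|^2\le\sum_k\|P_kV_k^{-1}P_k^T\|\le8E_i+4\ell\le12E.$$

Define $\Lambda$ by $\Lambda^Tu=(L^Tu,\ LBXu/\sqrt{12E})$. Since $S_k^{-T}=\Omega S_k\Omega^T$, the entries of $a$, $L$ and $B$ are trigonometric polynomials of degree at most $\ell$. Bernstein's inequality states that $\sup\|f'\|\le\deg(f)\sup\|f\|$ for a trigonometric polynomial with values in a normed space. It gives

$$|a'|^2+\|L'\|_2^2\le4\ell^2E,\qquad\|\Lambda\|_2^2\le8E,\qquad\|\Lambda'\|_2^2\le32\ell^2E. \tag{D4}$$

**Step 2: the score.** The record through round $j$ has the form $y=y_0(\theta)+G(\theta)\eta$, with $G$ of full row rank. Let $\Pi_j$ project onto the row space of $G$, and let $\xi_j$ be the solution of $G\xi=y-y_0$ in that space.

Successive Gaussian conditioning gives three facts:

- $\xi_j=\mathbb E[\eta\mid\theta,y_{\le j}]$.
- Given $\theta$ and $y_{<j}$, the increment $\Delta_j=\xi_j-\xi_{j-1}$ is centred normal with covariance $\Pi_j-\Pi_{j-1}$.
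- The likelihood is proportional to $\det(GG^T)^{-1/2}e^{-|\xi_j|^2/2}$.

Define

$$q_j=a+L\xi_j,\qquad b_j=B^T\xi_j,\qquad M_j=B^T\Pi_jB .$$

The matrix $M_j$ is the Fisher matrix of Lemma 4 for the frozen circuit.

By (D2), $y_0'=GBa$ and $G'=GT$, where $T=BL+\frac12BXB^T$. Differentiating $G\xi_j=y-y_0$ gives $\Pi_j\xi_j'=-\Pi_j(Ba+T\xi_j)$. Differentiating the condition $\xi_j\in\operatorname{ran}G^T$ gives $(1-\Pi_j)\xi_j'=(1-\Pi_j)T^T\xi_j$. Since $BXB^T$ is antisymmetric,

$$\xi_j'=(1-\Pi_j)L^Tb_j-\Pi_jBq_j-\tfrac12BXb_j. \tag{D5}$$

The derivative of the log-likelihood is then

$$\sigma_j=-\xi_j^T\xi_j'-\operatorname{tr}(\Pi_jT)=b_j^Tq_j-\operatorname{tr}(\Pi_jBL). \tag{D6}$$

Put $J_j=\mathbb E\sigma_j^2$, with $J_0=0$.

**Step 3: a quantity that controls $J_j$.** Using the settings through round $j$, set

$$\tilde q=a+L\xi_{j-1},\qquad R=\tilde q\tilde q^T+\Lambda\Lambda^T,\qquad H_j=\mathbb E\operatorname{tr}(RM_j),\qquad H_0=0 .$$

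Both $R$ and $M_j$ depend only on $\theta$ and $y_{<j}$. We have

$$\mathbb E\,q_j^TM_jq_j\le H_j,\qquad\mathbb E|\Lambda^Tb_j|^2=\mathbb E\operatorname{tr}(\Lambda^TM_j\Lambda)\le H_j. \tag{D7}$$

The first follows from $q_j=\tilde q+L\Delta_j$. For the second, write $\Lambda^Tb_j=\sum_{i\le j}\Lambda^TB^T\Delta_i$. By block diagonality, the $i$th term involves only the settings through round $i$, so the terms are martingale differences. Their second moments add, and the covariances $\Pi_i-\Pi_{i-1}$ sum to $\Pi_j$.

From (D6),

$$\sigma_j-\sigma_{j-1}=\Delta_j^T(B\tilde q+L^Tb_{j-1})+\Delta_j^TBL\Delta_j-\operatorname{tr}[(\Pi_j-\Pi_{j-1})BL].$$

This has conditional mean zero. Its linear and quadratic parts are uncorrelated, so its conditional variance is at most

$$2\tilde q^TM_j\tilde q+2|L^Tb_{j-1}|^2+2\operatorname{tr}(L^TM_jL).$$

Hence $J_j-J_{j-1}\le2H_j+2H_{j-1}$, and

$$1+J_j\le\Phi_j:=\ell^2+4\sum_{i\le j}H_i. \tag{D8}$$

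**Step 4: the recursion.** Fix $y_{<j}$ and let $p(\theta)$ be the posterior density, so that $p'=\sigma_{j-1}p$. Apply (D1) to $Q=pR$ and average over $y_{<j}$:

$$H_j\le2\,\mathbb E\operatorname{tr}R+4\pi\,\mathbb E\Big[|\sigma_{j-1}|\operatorname{tr}R+2|\tilde q||\tilde q'|+2\|\Lambda\|_2\|\Lambda'\|_2\Big]. \tag{D9}$$

We first bound $\tilde q$. Let $z_i=|a_i+L_i\eta_i|^2$ and $\alpha_i=|a_i|^2+\|L_i\|_2^2$. The input $\eta_i$ of round $i$ is independent of $\theta$ and $y_{<i}$, so $\mathbb E[z_i^2\mid\theta,y_{<i}]\le3\alpha_i^2$. Jensen's inequality, Cauchy–Schwarz and (D3) give

$$\mathbb E|\tilde q|^4\le\mathbb E\Big(\sum_iz_i\Big)^2\le4E\ \mathbb E\sum_{i:\,\alpha_i>0}\frac{z_i^2}{\alpha_i}\le48E^2 .$$

With (D4), this shows that $\operatorname{tr}R$ has $L^2$ norm at most $15E$.

Next, (D5) and $\|L\|\le2\sqrt E$ give

$$|\tilde q'|\le|a'+L'\xi_{j-1}|+4\sqrt E\,|\Lambda^Tb_{j-1}|+2\sqrt E\,(q_{j-1}^TM_{j-1}q_{j-1})^{1/2}.$$

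By Jensen's inequality and (D4), the first term has mean square at most $\mathbb E|a'+L'\eta|^2\le4\ell^2E$. By (D7), the $L^2$ norm of $\tilde q'$ is therefore at most $2\ell\sqrt E+6\sqrt{EH_{j-1}}$.

Applying Cauchy–Schwarz in (D9), we get

$$H_j=O\big(E(\ell+\sqrt{J_{j-1}}+\sqrt{H_{j-1}})\big).$$

So there is an absolute constant $C_0\ge1$ such that, with $E_*=C_0E$,

$$\Phi_j\le\Phi_{j-1}+\tfrac12E_*\sqrt{\Phi_{j-1}},\qquad\Phi_0=\ell^2 .$$

**Step 5: conclusion.** Put $x_j=\sqrt{\Phi_j}/E_*$. The recursion gives $x_j\le\sqrt{x_{j-1}}$ whenever $x_{j-1}\le\frac12$.

If $(\ell/E_*)^{2^{-m}}\le\frac12$, induction gives $x_m\le(\ell/E_*)^{2^{-m}}$. By Lemma 1 and (D8), the error is at least

$$\Phi_m^{-1/2}\ge(C_0E)^{-1}(E/\ell)^{2^{-m}}.$$

Otherwise $(E/\ell)^{2^{-m}}<2$, and the usual Heisenberg bound $\Omega(1/E)$ suffices. We recall its proof. Purify the whole protocol and compare the angles $\theta$ and $\theta+\delta$. Since $|1-e^{i\delta\hat N}|\le\delta\hat N$, a layer with slot photon number $\hat N$ changes the overlap of the two states by at most $\delta(\langle\hat N\rangle_\theta\langle\hat N\rangle_{\theta+\delta})^{1/2}$. These changes sum to at most $\delta E$.

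For $\delta=1/(2E)$, the final overlap is at least $\frac12$. The two records then have total variation distance at most $\sqrt3/2$, and Le Cam's two-point bound gives error $\Omega(\delta)$. ∎

### D.3 The upper bound

**Lemma 5.** Algorithm 1 uses at most $N$ photons, and for every $\theta$,

$$\mathbb E\,d(\hat\theta,\theta)^2\le\frac{120\,s+24\,d(\theta_0,\theta)^2/s}{N}.$$

*Proof.* The photon number is at most $2N/3+1/(4s)\le N$.

Put $\delta=\theta-\theta_0$. Then $(x_2+ip_1)/(\sqrt2\beta)=e^{i\delta}+\nu_1+i\nu_2$, where $\nu_1,\nu_2$ are independent centred normals with

$$\mathbb E\nu_1^2=\frac3{4N},\qquad\mathbb E\nu_2^2\le\frac3{4N}\Big(s+\frac{\sin^2\delta}s\Big).$$

Multiplying by $e^{-i\delta}$ gives $(1+\nu_1\cos\delta)+\gamma$, where $\gamma=i\nu_2e^{-i\delta}-i\nu_1\sin\delta$.

If $|\nu_1|\le\frac12$, the bracket is real and at least $\frac12$. The inequality $\big|z/|z|-1\big|\le2|z-1|$ then gives $d\le4|\gamma|$. If $|\nu_1|>\frac12$, then $d^2\le4\le64\nu_1^4$. Hence

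$$\mathbb E\,d^2\le\frac{12(s+2\sin^2\delta/s)}N+\frac{108}{N^2}.$$

Now use $1/N\le s$ and $|\sin\delta|\le d(\theta_0,\theta)$. ∎

The next lemma is the coherent-light form of the method in [10].

**Lemma 6.** For $t\ge3$, one round with coherent probes, at most $\ell$ passes and dose at most $4t\ell$ achieves $\mathbb E\,d^2=O(1/(t\ell^2))$ for every $\theta$.

*Proof.* Let $K=\lfloor\log_2\ell\rfloor$. For $k=0,\dots,K$ in parallel, send a coherent state of $n_k=t(K-k+1)$ photons through the rotation $2^k$ times and heterodyne it. The dose is at most $4t\ell$.

The measured phase is $\phi_k=2^k\theta+\epsilon_k$, with $\epsilon_k\in[-\pi,\pi]$. The heterodyne noise is a standard complex normal, so $\mathbb E\epsilon_k^2\le\pi^2/n_k$ and $\Pr(|\epsilon_k|\ge\pi/3)\le e^{-3n_k/4}$.

Set $\hat\theta_0=\phi_0$, and let $\hat\theta_k$ be the solution of $2^k\hat\theta=\phi_k\pmod{2\pi}$ nearest to $\hat\theta_{k-1}$. By induction, $\hat\theta_k=\theta+\epsilon_k/2^k$ as long as $|\epsilon_i|<\pi/3$ for all $i\le k$. If this condition first fails at $k$, the final error is at most $3\pi/2^k$, since step $i$ moves the estimate by at most $\pi/2^i$. Therefore

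$$\mathbb E\,d^2\le\frac{\pi^2}{4^Kt}+\sum_{k=0}^K\frac{9\pi^2}{4^k}e^{-3t(K-k+1)/4}=O\Big(\frac1{t\ell^2}\Big).\qquad∎$$

*Proof of the upper bound in Theorem 2.* For $A\ge\ell$, define

$$s_j=2^{-j}A^{-1}(A/\ell)^{2^{-j}}.$$

By Lemma 6, a first round of dose $O(A)$ has mean square error at most $4s_1^2=1/(A\ell)$.

In round $j\ge2$, run Algorithm 1 locked to the previous estimate, with

$$s=s_{j-1},\qquad N=54\,s_{j-1}/s_j^2=108\cdot2^jA.$$

By Lemma 5 and induction, the mean square error after round $j$ is at most $4s_j^2$. The total dose is at most $C_12^mA$ for an absolute constant $C_1\ge1$.

Take $A=E/(C_12^m)$. If $A\ge\ell$, the error is at most $2s_m\le2C_1E^{-1}(E/\ell)^{2^{-m}}$.

If $A<\ell$, use fewer rounds, and then if necessary fewer passes, until $\ell\le A\le2\ell$. The error is then $O(1/E)$. This adjustment is possible unless $E<2C_1$, in which case the claim is trivial. ∎

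## Appendix E: Tracking a Diffusing Phase

Define

$$\omega=\min\{1,\sqrt{\kappa\tau}\},\qquad D_0=\sqrt{\kappa\omega/\mathcal N},\qquad T_0=D_0/\kappa.$$

Theorem 3 asserts that $\inf\mathcal D=\Theta(D_0)$. Its hypotheses imply $D_0\le1$, $T_0\le\tau$ and $\omega^3\mathcal N\ge\kappa$.

### E.1 The lower bound

Consider one period, labelled $[0,\tau)$, and condition on the earlier path and record. The stored light is then in a fixed Gaussian state and counts among the auxiliary modes. Let signal mode $j$ pass at time $t_j$ with $N_j$ photons.

Put $T=T_0/4$ and fix $t\in[\tau/2,3\tau/4]$. Define a tent and a ramp:

$$g(t')=\max\{0,1-|t'-t|/T\},\qquad h(t')=\min\{1,4t'/\tau\}.$$

Then $h=1$ on the support of $g$.

The increment $\varphi=\theta(\tau/4)-\theta(0)$ is normal with standard deviation $w=\sqrt{\kappa\tau}/2$, and it is independent of the path $\theta-\varphi h$. Its density is at most twice the Lorentzian density of half-width $w$. Also $\coth w\le1+1/w\le3/\omega$. Proposition 1 gives

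$$\mathbb EF_g\le\frac{24}\omega\sum_jg(t_j)^2N_j .$$

For each $j$, the integral of $g(t_j)^2$ over the centre $t$ is at most $2T/3$. So the right side, averaged over $t\in[\tau/2,3\tau/4]$, is at most

$$\frac{24}\omega\cdot\frac4\tau\cdot\frac{2T}3\cdot\mathcal N\tau=\frac{16}{D_0}.$$

The coefficient $c=\theta(t)-\frac12[\theta(t-T)+\theta(t+T)]$ is normal with variance $\kappa T/2=D_0/8$, and it is independent of the path $\theta-cg$. Reveal that path to the estimator and apply Lemma 1. By convexity, the mean square error at time $t$ is at least

$$\big(1+8/D_0+\mathbb EF_g\big)^{-1}.$$

By convexity again, its average over $[\tau/2,3\tau/4]$ is at least $D_0/25$. This interval is a quarter of the period, so $\mathcal D\ge D_0/100$.

### E.2 The upper bound

Choose $T\in[T_0/2,T_0]$ with $\tau/T$ an integer. At every multiple of $T$, run Algorithm 1 with $N=\mathcal NT$, locked to the last estimate of the previous period. Hold each estimate until the next pulse. These choices give $N\omega\ge\frac12$ and $\omega/N\le2D_0$.

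Waiting for a time $t$ multiplies $\mathbb E\cos(\theta-\hat\theta)$ by $e^{-\kappa t/2}$. It therefore adds at most $\kappa t$ to the mean square error.

Suppose $\omega\le1/96$, and take $s=96\omega$, so that $Ns\ge48$. Let $D_k$, for $k\ge1$, be the largest mean square error of a pulse in period $k$. Throughout the next period, the reference angle has mean square error at most $D_k+\kappa\tau=D_k+\omega^2$ at every pulse. Lemma 5 gives

$$D_{k+1}\le\frac{120s}N+\frac{24(D_k+\omega^2)}{Ns}\le\frac{D_k}2+O(D_0).$$

Hence $\limsup_kD_k=O(D_0)$.

If $\omega>1/96$, take $s=1$. Each pulse then has mean square error at most $216/N=O(D_0)$. When $N<1$, any guess satisfies this bound.

In both cases, holding the estimate between pulses adds at most $\kappa T\le D_0$. Thus $\mathcal D=O(D_0)$, which proves Theorem 3. ∎
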